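# Fitting the Distribution from CI Output under Weak Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek's CI-to-BN algorithm turns the output of causal discovery into a belief network with one hidden variable for each forced bidirected edge. This network has the right independencies. For finite-valued observed variables with positive tables, we prove that it can also reproduce the distribution exactly whenever confounding is weak enough, whatever the true hidden structure.

For graphs of bounded degree with tables bounded below, the required weakness can be quantified uniformly in the number $n$ of variables. Let $\lambda$ bound the relative influence of the hidden variables on each table. If these variables have boundedly many states, the fit is exact for $\lambda$ below a constant independent of $n$. If they are arbitrary and $\lambda$ is small, the total variation error is at most $n\exp(-c\log^2(1/\lambda))$.

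The last bound holds for the wider class of distributions whose interactions of order $j$ are at most $\lambda^j$, and for this class its form is optimal. On a chain of variables with $q\ge3$ values, around the uniform distribution, the worst error jumps from 0 to 1 at $\log(1/\lambda)\sim\frac14\sqrt{\log(q-1)\log n}$.

## 1 Introduction

A belief network is useful for reasoning only if its tables can be chosen to reproduce the distribution of the data. When all common causes are observed, this follows from the independencies: a distribution that has the independencies of a dag factorizes along it. Under causal insufficiency the two requirements come apart.

The CI algorithm of Spirtes, Glymour and Scheines [1] recovers a partially oriented graph from the independencies. Kłopotek [2] asked whether a belief network can be built from this output with hidden variables only at its bidirected edges. His CI-to-BN algorithm builds one, and he argued that it has exactly the right independencies. Zhang [3] later proved this for the completed version of the output.

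For distributions, the known results are mostly negative. One common cause of three variables cannot in general be replaced by three pairwise ones [4, 5]. Hidden variables impose equality constraints beyond independence, which define the nested Markov model [6, 7, 8]. Every forced bidirected edge brings inequality constraints as well [9]. Already on four variables, many structures with the same independencies generate different sets of distributions [10]. On chains, the same phenomenon appears as one-dependent processes that are not block factors [11].

The closest positive result is due to Evans [12]. For a fixed graph, he showed that the hidden-variable model and the nested Markov model have the same tangent cone at the uniform distribution, and hence the same dimension. This is a local statement without a radius. It also does not compare the true graph with the different graph that CI-to-BN may return.

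This paper takes up Kłopotek's question for distributions. We show that hidden variables at the bidirected edges suffice under weak confounding, while the direct effects among observed variables may be strong. Theorem 1 gives an exact fit for every graph, in an explicit neighbourhood of every positive unconfounded distribution. Theorem 2 treats bounded-degree graphs of any size with tables bounded below. Theorem 3 locates a sharp threshold on chains, beyond which some weakly dependent distributions are far from every network with their independencies.

## 2 Diagrams, Networks and the CI-to-BN Algorithm

The set $V$ consists of $n$ observed variables, each with finitely many values and at least two. Logarithms are natural, and $d(P,P')$ is total variation distance.

**(i)** A *diagram* $G$ is a dag on $V$ together with bidirected edges. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sp}(v)$ for its *spouses*, the neighbours along bidirected edges. For sets we take unions. An edge $a\leftrightarrow b$ parallel to $a\to b$ is a *bow* with *head* $b$.

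**(ii)** A *cluster* is a nonempty set connected by the bidirected edges inside it. The *districts* of a set $S$ are its maximal clusters. A *sink* of $S$ is a member with no child in $S$.

**(iii)** A *network on $G$* has independent hidden variables with arbitrary state spaces, and a table for each $v$ given $\mathrm{pa}(v)$ and its hidden parents. Any two children of a hidden variable must be spouses in $G$. Its *distribution* is the marginal on $V$. Every dag with hidden variables can be put in this form, with $G$ its latent projection [5]. The network is *pairwise* if it has just one hidden variable per bidirected edge, whose children are the two ends.

**(iv)** Diagrams are *equivalent* if they have the same m-separations. A *maximal ancestral graph* (MAG) is a diagram in which no vertex is an ancestor of its spouse and any two nonadjacent vertices can be separated. An edge of a MAG is *invariant* if it occurs in every equivalent MAG.

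We use Kłopotek's algorithm in its modern form.

> **CI-to-BN Algorithm**
>
> Input: the complete partial ancestral graph of the true diagram $G$.
>
> A) Retain all directed and bidirected edges.
>
> B) Turn each edge $a\circ\!\!\to b$ into $a\to b$.
>
> C) Orient the edges $a\circ\!\!-\!\!\circ b$ as a dag without unshielded colliders.
>
> Output: a diagram $M$, to be used as a pairwise network.

Throughout, $M$ is any output of this algorithm. We rely on three published facts.

**(F1)** An *inducing path* ("including path" in [2]) is a path whose inner vertices are all colliders and ancestors of an endpoint. If two vertices are joined by such a path, no set separates them. Otherwise the set of their other ancestors separates them [6, 13].

**(F2)** $M$ is a MAG equivalent to $G$, and all its bidirected edges are invariant [3, Theorem 2].

**(F3)** Call $a\to b$ *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$. Some MAG $L$ equivalent to $G$ contains every directed edge of $G$ and has only invariant bidirected edges. It can be turned into $M$ by successive reversals of covered edges, each edge being reversed at most once [14, Proposition 2 and the proof of Theorem 2].

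We next define weak confounding.

**(v)** A *base* is a family of positive tables $p_v(x_v\mid x_{\mathrm{pa}(v)})$. Put $P_0=\prod_v p_v$ and $\langle f\rangle_v=\sum_{x_v}p_vf$. A network has *influence at most $\lambda$* if its tables are $p_v(1+\psi_v)$ with $|\psi_v|\le\lambda$. Normalization means that $\langle\psi_v\rangle_v=0$.

**(vi)** An *interaction family* gives each cluster $C$ a function $\kappa_C$ of $x_{C\cup\mathrm{pa}(C)}$, such that $\langle\kappa_C\rangle_h=0$ for every sink $h$ of $C$. For arbitrary sets put
$$\kappa_T=\prod_{D\text{ district of }T}\kappa_D,\qquad \kappa_\emptyset=1,\qquad Z_S=\sum_{T\subseteq S}\kappa_T .$$
Then $Z_S$ also factorizes over the districts of $S$. A distribution $P$ has *strength at most $\lambda$* if $P=P_0Z_V$ for a family with $|\kappa_C|\le\lambda^{|C|}$. This is a polymer expansion in the sense of statistical mechanics.

A network of influence at most $\lambda$ has a distribution of strength at most $\lambda$: take $\kappa_C=\mathbb E\prod_{v\in C}\psi_v$, averaging over the hidden variables.

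Strength does not presuppose a network, however. Suppose $G$ has no directed edges, and take any distribution with its independencies. Independently for each variable, keep its value with probability $\rho$ and otherwise redraw it from $p_v$. The same formula, with $\psi_v=\rho(1[X_v=x_v]/p_v(x_v)-1)$, shows that the result has strength at most $\rho/\min_{v,x_v}p_v(x_v)$.

**(vii)** The *intrinsic* sets form the smallest family that contains the districts of $V$ and, for each member $S$ and each sink $h$ of $S$, the districts of $S\setminus h$. A positive $P$ is *nested Markov* for $G$ if there are positive functions $Q_S$ of $x_{S\cup\mathrm{pa}(S)}$, for $S$ intrinsic, such that
$$P=\prod_{D\text{ district of }V}Q_D,\qquad \sum_{x_h}Q_S=\prod_{D\text{ district of }S\setminus h}Q_D \tag{1}$$
for every sink $h$ of $S$. This is the recursive factorization of [7, 8]. A positive distribution of a network on $G$ satisfies it, with $Q_S$ the expected product of the tables of $S$.

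## 3 From CI Output to the Distribution

Our claims are the following.

**Theorem 1.** *Let $G$ be any diagram with any base, and let $\mu=\min_xP_0(x)$. Suppose that $P$ is nested Markov for $G$, for example the positive distribution of any network on $G$, and that*
$$\max_x|\log(P(x)/P_0(x))|\le\mu^{9n}.$$
*Then $P$ is the distribution of a pairwise network on $G$, and also of a pairwise network on $M$.*

In particular, near a positive unconfounded distribution, inequality constraints exclude nothing that the equality constraints allow.

**Theorem 2.** *For all $\Delta\ge2$ and $\alpha>0$ there are positive constants $A,c,\lambda_0$ with the following properties. Let $n$ be arbitrary, let $M$ have maximum degree at most $\Delta$, and let the base of $G$ have all entries at least $\alpha$.*

*(i) Consider a network on $G$ whose hidden variables have distinct sets of children and at most $N$ states each, where $N\ge2$. If its influence is at most $N^{-A}$, then its distribution is exactly that of a pairwise network on $M$.*

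*(ii) Let $P$ have strength at most $\lambda\le\lambda_0$ on $G$. This includes every network on $G$ of influence at most $\lambda$. Then some pairwise network on $M$ has a distribution $P'$ with*
$$d(P,P')\le n\exp(-c\log^2(1/\lambda)).$$

**Theorem 3.** *Let $G$ be the chain $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$, with a fixed number $q\ge3$ of values per variable and the uniform base. Let $\varepsilon(n,\lambda)$ be the supremum, over $P$ of strength at most $\lambda$, of the distance from $P$ to the distributions of pairwise networks on $M$. Put $\gamma_*=\frac14\sqrt{\log(q-1)}$.*

*(i) As $n\to\infty$,*
$$\varepsilon\big(n,e^{-\gamma\sqrt{\log n}}\big)\longrightarrow\begin{cases}0&\text{if }\gamma>\gamma_*,\\ 1&\text{if }0<\gamma<\gamma_*.\end{cases}$$
*The second limit persists if $P$ must have exactly the independencies of the chain, and all networks on all equivalent diagrams are allowed.*

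*(ii) For large even $n$, some nested Markov $P$ with $|\log(P/P_0)|\le(q-1)^{-n^2/8+O(n\log n)}$ is generated by no network on a diagram equivalent to $G$. Thus the radius in Theorem 1 cannot be replaced by $\mu^{o(n)}$.*

Theorem 2 needs both the weakness and the degree bound. Let $k$ variables $X_i\in\{\pm1\}$ have one fair binary common cause $u$, with tables $(1+\lambda x_iu)/2$. Give each $X_i$ a private observed parent of arbitrarily small effect, so that all edges between the $X_i$ are bidirected in $M$. The variance of $\sum X_i$ is arbitrarily close to $k+k(k-1)\lambda^2$. In a pairwise network on $M$, each independent source affects at most two of the $X_i$, so the Hoeffding decomposition bounds this variance by $2k$ (compare [15]). The fit therefore fails when $\lambda^2>1/(k-1)$.

We now prove the three theorems.

### 3.1 Realizing interactions by hidden variables

Each edge will guess which interaction it should carry. Random signs cancel the guesses that are not shared along a whole spanning tree, a familiar parity device. A random owner of each edge keeps adjacent interactions from acting together.

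**Lemma 1.** *Let every vertex of $G$ have at most $\Delta$ spouses. Suppose that an interaction family is written in terms of finitely many patterns $\omega$, each with a cluster $C_\omega$, as*
$$\kappa_C=\sum_{\omega:\,C_\omega=C}\mathbb E\prod_{v\in C}f_{\omega,v}.$$
*Here $f_{\omega,v}$ depends on $x_v$, on $x_{\mathrm{pa}(v)}$, and possibly on auxiliary random variables placed on the bidirected edges at $v$. These are independent across edges and patterns. Assume that $\langle f_{\omega,v}\rangle_v=0$, that $|f_{\omega,v}|\le\beta$, and that each vertex belongs to at most $N$ patterns.*

*If $2^\Delta N^2\beta\le1$, there is a pairwise network on $G$ with influence at most $2^\Delta N^2\beta$ such that*
$$\mathbb E\prod_{v\in T}\psi_v=\kappa_T\quad\text{for all }T\subseteq V.$$
*Its distribution is $P_0Z_V$. Without auxiliary variables, $4N$ states per hidden variable suffice.*

*Proof.* Fix a bidirected spanning tree of each $C_\omega$. The hidden variable of an edge $e$ holds its auxiliary variables and three independent uniform components:

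- a sign $\sigma_e$;
- an endpoint $o_e$;
- a message $m_e$ with $N$ values, of which a distinct one names each pattern whose tree contains $e$.

Let $\partial C$ be the set of bidirected edges leaving $C$. For $C=C_\omega$ put
$$a_\omega=(N^{|C|-1}2^{|\partial C|})^{1/|C|}\le2^\Delta N.$$
Define
$$\psi_v=\sum_{\omega:\,v\in C_\omega}a_\omega f_{\omega,v}\prod_{\substack{e\ni v\\ e\text{ in the tree of }\omega}}\sigma_e1[m_e=\omega]\prod_{\substack{e\ni v\\ e\in\partial C_\omega}}1[o_e=v].$$
Then $\langle\psi_v\rangle_v=0$ and $|\psi_v|\le2^\Delta N^2\beta\le1$, so $p_v(1+\psi_v)$ is a table.

Expand $\mathbb E\prod_{v\in T}\psi_v$ by choosing a pattern $\omega_v$ at each $v\in T$, and consider a nonzero term. If $vw$ is a tree edge of $\omega_v$, its sign must also occur at $w$. So $w\in T$, and the message forces $\omega_w=\omega_v$. The chosen clusters therefore partition $T$. No bidirected edge joins two of them, since both ends would have to own it. Hence they are the districts of $T$.

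For each chosen pattern, the conditions on messages and owners have probability $N^{-(|C|-1)}2^{-|\partial C|}$, which cancels $a_\omega^{|C|}$. Different districts use different edges. Summing over patterns gives $\kappa_T$. ∎

The next identity extends a device of Evans [12] from the uniform distribution to an arbitrary base.

**Lemma 2.** *If the base entries are at least $\alpha$ and $|\kappa_C|\le\lambda^{|C|}$, then $\kappa_C$ has the form required in Lemma 1 with $\beta=\lambda/\alpha$. It needs no auxiliary variables, and one pattern for each value $y$ of $x_{C\cup\mathrm{pa}(C)}$.*

*Proof.* Write $\pi_v=p_v(y_v\mid y_{\mathrm{pa}(v)})$ and put
$$g_v^y=1[x_{\mathrm{pa}(v)}=y_{\mathrm{pa}(v)}]\,\big(1[x_v=y_v]-\pi_v\big)\cdot\begin{cases}1&v\text{ a sink of }C,\\(1-\pi_v)^{-1}&\text{otherwise.}\end{cases}$$
Then $\langle g^y_v\rangle_v=0$ and $|g_v^y|\le1/\alpha$. We claim that
$$\kappa_C(x)=\sum_y\kappa_C(y)\prod_{v\in C}g^y_v(x).$$
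The first indicators force $y=x$ on $\mathrm{pa}(C)$. This set contains every non-sink, whose factor is then 1. At a sink $h$, summing over $y_h$ applies the map $f\mapsto f-\langle f\rangle_h$, which fixes $\kappa_C$. This proves the claim. Finally, spread $|\kappa_C(y)|$ evenly over the $|C|$ factors and give its sign to one of them. ∎

### 3.2 Near an unconfounded distribution

**Lemma 3.** *Let $P$ be nested Markov for $G$, with $|\log(P/P_0)|\le\eta\le\mu^{9n}$. Then $P$ is the distribution of a pairwise network on $G$ with influence at most $\eta^{1/n}\mu^{-9}$ and at most $4\mu^{-2}$ states per hidden variable.*

*Proof.* For a set $T$ whose districts are intrinsic, let $Q_T$ be the product of their functions $Q_D$, and let $R_T=Q_T/\prod_{v\in T}p_v$. By (1),
$$\langle R_T\rangle_h=R_{T\setminus h}\qquad\text{for every sink }h\text{ of }T. \tag{2}$$

*Construction.* Put $\kappa_C=0$ for non-intrinsic clusters. For intrinsic $S$, in order of size, put
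$$\kappa_S=R_S-\sum_{T\subsetneq S}\kappa_T.$$
Then $Z_S=R_S$, so $P=P_0Z_V$.

Let $h$ be a sink of $S$. By induction, averaging at $h$ removes the terms $\kappa_T$ with $h\in T\subsetneq S$. The other terms do not depend on $x_h$. Thus $\langle\kappa_S\rangle_h=R_{S\setminus h}-Z_{S\setminus h}=0$, and $\kappa$ is an interaction family.

*Size.* Fix a topological order, and suppose $|\log R_T|\le\xi$. By (2), the same bound holds after deleting a sink, and hence for every initial segment of $T$. For a district $D$ of $T$,
$$R_D=\prod_{v\in D}R_{T_{\le v}}/R_{T_{<v}},$$
because the other districts cancel in each ratio and the remaining product telescopes. So $|\log R_D|\le2n\xi$.

Every intrinsic set is reached from $V$ in at most $n$ such steps. Hence $|\log R_S|\le(2n)^n\eta\le1$, and $|R_S-1|\le\zeta:=2(2n)^n\eta$.

Since $2n\le2^n\le1/\mu$, we have $\zeta2^{n^2}\le\eta\mu^{-3n}\le1$. Induction on $s=|S|$ now gives
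$$|\kappa_S|\le\zeta+(2^s-2)\,\zeta\,2^{(s-1)^2}\le\zeta2^{s^2}.$$
So $P$ has strength at most $\lambda=\eta^{1/n}\mu^{-3}$.

There are at most $1/\mu$ clusters and at most $1/\mu$ joint values. Apply Lemmas 1 and 2 with $\alpha=\mu$, $2^\Delta\le1/\mu$ and $N\le\mu^{-2}$. The influence is at most $\lambda\mu^{-6}\le1$. ∎

### 3.3 Passing to the CI-to-BN graph

The true diagram may have bidirected edges that $M$ lacks, and some of its arrows may point the other way. We show that the required changes preserve the equality constraints.

Consider a bow $a\leftrightarrow b$ with head $b$ in a diagram $H$. Let $K$ be the district of $\mathrm{pa}(b)$ that contains $a$. Call the bow *removable* if
$$\mathrm{pa}(K)\subseteq\mathrm{pa}(b),\qquad \mathrm{sp}(K)\setminus(K\cup\{b\})\subseteq\mathrm{sp}(b). \tag{3}$$

**Lemma 4.** *Let $H'$ be obtained from $H$ by deleting a removable bow. Every distribution nested Markov for $H$ is nested Markov for $H'$.*

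*Proof.* Every $H$-intrinsic set containing $b$ contains $K$. Indeed, $K\cup\{b\}$ is a cluster, and no member of $K$ is a sink while $b$ is present.

Call an $H$-intrinsic set $S$ *split* if it is not a cluster of $H'$. Then it has two districts in $H'$, one containing $K$ and the other containing $b$. The first is exactly $K$, since by (3) any further spouse of $K$ would connect it to $b$.

If $S$ is split, a sink $h$ of $S\setminus K$ is not a parent of $b$. By (3) it is not in $\mathrm{pa}(K)$, so it is a sink of $S$. If $h=b$, then $K$ is an $H$-district of $S\setminus h$. Otherwise the $H$-district of $S\setminus h$ containing $b$ is a smaller split set. By induction, $K$ is $H$-intrinsic whenever a split set exists.

Define
$$Q'_S=Q_S\quad(S\text{ not split}),\qquad Q'_{S\setminus K}=Q_S/Q_K\quad(S\text{ split}).$$
The definitions do not conflict, since the sets of the second kind contain $b$ but not $K$. Each function has the permitted arguments, because $K\cup\mathrm{pa}(K)\subseteq\mathrm{pa}(b)$.

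Every $Q_S$ is the product of the $Q'$ over the $H'$-districts of $S$. This gives the first equation of (1) for $H'$, and the second for sets of the first kind.

Now let $S$ be split and let $h$ be a sink of $S\setminus K$. The function $Q_K$ does not depend on $x_h$. So $\sum_{x_h}Q'_{S\setminus K}$ is the product of the $Q'$ over the $H'$-districts of $S\setminus h$, divided by $Q_K$. Those districts are $K$ and the districts of $(S\setminus K)\setminus h$, which gives the second equation.

The domain of $Q'$ is thus closed under the operations in (vii), and so contains all $H'$-intrinsic sets. ∎

Take $L$ from (F3). The ends of any edge of $G$ cannot be separated, so they are adjacent in $L$. Thus $L\cup G$ consists of $L$ and some bows.

**Lemma 5.** *Let $L\subseteq H\subseteq L\cup G$. Among the bows of $H$, any one whose head has the most parents is removable.*

*Proof.* We first show that the ends $x,y$ of an inducing path of $L\cup G$ are adjacent in $L$. Let $Y$ be the set of $L$-ancestors of $\{x,y\}$, including $x$ and $y$. It contains the path and is closed under taking $G$-ancestors.

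By (F1), each $L$-edge $uv$ on the path can be replaced by an inducing path of $G$ from $u$ to $v$, which lies in $Y$. An arrowhead at $v$ is preserved. Otherwise $v$ would be an ancestor of $u$ in $G$, hence in $L$, which is impossible in a MAG.

We obtain a walk in $G$, inside $Y$, whose inner vertices are all colliders. Take a segment from $x$ to $y$ with no inner visit to either, and delete its loops. The resulting path is open given $Y\setminus\{x,y\}$. By equivalence and (F1), $x$ and $y$ are adjacent in $L$.

Now take the bow $a\leftrightarrow b$ in the statement. Let $z\notin K\cup\{b\}$ be a parent or spouse of some $k\in K$. That edge, followed by a path $k\leftrightarrow\cdots\leftrightarrow a$ in $K$ and by the bow, is an inducing path. So $z$ and $b$ are adjacent in $L$.

If $z$ is a parent of $k$, it is an ancestor of $b$, so $z\to b$.

If $z$ is a spouse of $k$, then $z\notin\mathrm{pa}(b)$ by the definition of $K$. It remains to exclude $b\to z$. In that case $k$ is an ancestor of $z$, so $k\leftrightarrow z$ is a bow with head $z$. Every $y\in\mathrm{pa}(b)$ is joined to $z$ by an inducing path, namely
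$$y\to b\leftrightarrow a\leftrightarrow\cdots\leftrightarrow k\leftrightarrow z,$$
or its final segment if $y$ occurs twice. As $y$ is an ancestor of $z$, we get $y\to z$. Thus $\mathrm{pa}(z)\supseteq\mathrm{pa}(b)\cup\{b\}$, contrary to the choice of $b$. This proves (3). ∎

**Lemma 6.** *Let $H$ have no bows, and let $H'$ result from reversing a covered edge $a\to b$. A positive distribution of a pairwise network on $H$ is nested Markov for $H'$.*

*Proof.* Make every hidden parent of $a$ or $b$ a parent of both. Refactor the product of their tables by Bayes' rule, so that $b$ comes first. Since $\mathrm{sp}(a)=\mathrm{sp}(b)$, this is a network on $H'$ plus the bow $a\leftrightarrow b$, whose head is now $a$.

The other spouses of $b$ are spouses of $a$, hence not parents of $a$. So $K=\{b\}$ and the bow is removable. Apply Lemma 4. ∎

**Proof of Theorem 1.** Lemma 3 gives a pairwise network on $G$. It is also a network on $L\cup G$, so $P$ is nested Markov for that diagram. By Lemmas 4 and 5, $P$ is nested Markov for $L$. Since $P_0$ factorizes along the directed part of $L$, Lemma 3 gives a pairwise network on $L$.

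Perform the reversals of (F3), applying Lemma 6 and then Lemma 3 after each one. By Bayes' rule, $P_0$ factorizes along each new directed part. Neither $P$ nor $P_0$ changes, so the same radius serves at every step. The last network is a pairwise network on $M$. ∎

### 3.4 Networks of any size

Here $O(1)$ depends only on $\Delta$ and $\alpha$. All diagrams below have their edges on the skeleton of $M$. All bases consist of conditional probabilities of the same $P_0$. These are at least $\alpha^{\Delta+1}$, because $P_0(x_v\mid x_{V\setminus v})$ is at least the product of the original base tables of $v$ and its children.

**Proof of Theorem 2(i).** We apply the preceding lemmas to small pieces of the network.

*Rebuilding a piece.* Suppose the current network has influence at most $\lambda\le1/2$, and hidden variables with distinct sets of children and at most $B$ states, where $B\ge2$. Let $W\subseteq V$ have size $O(1)$. Call a hidden variable *internal* if all its children lie in $W$. The *inputs* of $W$ are its observed parents outside $W$ and its nonconstant, non-internal hidden parents. There are $O(1)$ inputs.

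Treat the inputs as independent uniform observed roots, each pointing to its children in $W$. With the diagram induced on $W$, this gives a network on $O(1)$ observed variables. Its parameters in Lemma 3 satisfy $\mu\ge B^{-O(1)}$ and $\eta\le2|W|\lambda$.

Lemma 3 replaces it by a pairwise network with the same conditional distribution of $W$ given the inputs. We may first delete a removable bow by Lemma 4, or reverse a covered edge by Lemma 6. Substitute the new tables and internal variables into the large network. Its distribution is unchanged, since it depends on the piece only through this conditional distribution.

The new network has $B^{O(1)}$ states per hidden variable and influence at most $B^{O(1)}\lambda^{1/O(1)}$. The step is permitted whenever this bound is at most $1/2$. Pairwise disjoint pieces can be rebuilt in one round with the same bounds, because each leaves the tables, internal variables and input state spaces of the others unchanged.

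It remains to reach $M$ in $O(1)$ rounds. We use repeatedly that a family of pieces, each meeting $O(1)$ others, can be coloured greedily with $O(1)$ colours so that pieces of one colour are disjoint.

*Step 1: make the network pairwise.* For every hidden variable, rebuild its set of children. Each such set meets $O(1)$ others. Regard the result as a network on $L\cup G$.

*Step 2: delete the bows.* Process them in decreasing order of the number of parents of the head. There are at most $\Delta$ levels, and Lemma 5 permits any order within a level.

For a bow with head $b$, let $W$ consist of $b$ and its neighbours. By (3), $W$ contains $K$ and all its parents and spouses. So $K$ has no inputs as parents, and the bow is removable in the small diagram too. Each level takes $O(1)$ rounds.

*Step 3: reverse edges.* Group the edges reversed in (F3) into connected components. Whether an edge is covered depends only on the edges at its ends. The groups can therefore be processed in any order, keeping the order within each group. All vertices of a group have the same spouses.

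If that set of spouses is nonempty, the group has at most $\Delta$ vertices and needs at most $\Delta^2$ reversals. To reverse $a\to b$, take $W=\{a,b\}\cup\mathrm{sp}(a)$. The hidden parents of $a$ and $b$ are internal, so the edge is covered in the small diagram. A group together with its spouses meets $O(1)$ other such sets. All these groups thus take $O(1)$ rounds.

Groups without spouses have no hidden parents. Reverse their edges last, directly by Bayes' rule.

Starting from $B=N$ and influence $\lambda$, every influence bound met in these $O(1)$ rounds is at most $N^{O(1)}\lambda^{1/O(1)}$. For $\lambda\le N^{-A}$ with $A$ large enough, every step is permitted. ∎

**Proof of Theorem 2(ii).** Let $\kappa'$ agree with $\kappa$ on clusters of size at most $s$ and vanish on larger ones. Define $Z'$ accordingly.

A vertex lies in at most $\Delta^{2j}$ clusters of size $j$, as one sees by walking around a spanning tree. Each variable has at most $1/\alpha$ values. So Lemma 2 uses at most $B^s$ patterns at each vertex, for an integer $B=O(1)$.

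Take $s=\lfloor c_1\log(1/\lambda)\rfloor$. If $c_1$ and $\lambda_0$ are small enough, then
$$2^\Delta B^{2s}\lambda/\alpha\le(4B^s)^{-A}.$$
By Lemma 1, $P'=P_0Z'_V$ is the distribution of a network on $G$ to which part (i) applies. So it is the distribution of a pairwise network on $M$.

Call $T$ *large* if each of its districts has more than $s$ vertices; the empty set counts as large. Write $\overline T=T\cup\mathrm{sp}(T)$. Separating the large districts of each set from the small ones gives
$$P=\sum_{T\text{ large}}\kappa_T\,P_0Z'_{V\setminus\overline T}. \tag{4}$$
With the functions $\psi_v$ of Lemma 1, we have $P_0Z'_S=\mathbb E\big[P_0\prod_{v\in S}(1+\psi_v)\big]$. This is a probability distribution for every $S$. Therefore
$$2d(P,P')\le\sum_{T\ne\emptyset\text{ large}}\lambda^{|T|}\le e^{\sigma}-1,\qquad \sigma=\sum_{|C|>s}\lambda^{|C|}\le2n(\Delta^2\lambda)^{s+1}.$$
It follows that $d(P,P')\le\sigma$, this being trivial if $\sigma>1$. The choice of $s$ gives the stated bound. ∎

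### 3.5 The threshold on a chain

Let $n\ge4$. A diagram equivalent to the chain has edges exactly between consecutive vertices. No directed edge leaves an inner vertex, since its two neighbours are marginally separated. A directed edge from an endpoint can be simulated by placing the value of that endpoint in the adjacent hidden variable. So every network on an equivalent diagram has the distribution of a pairwise network on the chain.

Conversely, $M$ is $1\to2\leftrightarrow\cdots\leftrightarrow(n-1)\leftarrow n$. It simulates every chain network: vertices $2$ and $n-1$ sample the missing hidden variables given $X_1$ and $X_n$. It is thus enough to consider chain networks.

Put $r=q-1$ and $\Lambda=\log(1/\lambda)$. Let $e_1,\dots,e_r$ be an orthonormal basis of the mean-zero functions of one uniform variable. Then
$$\sum_ye_y(x)e_y(x')=q1[x=x']-1,\qquad |e_y|\le\sqrt r. \tag{5}$$

**Proof of Theorem 3(i) for $\gamma>\gamma_*$.** We need a more economical version of Lemma 2. For an interval $I$ of length $\ell$, write
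$$\kappa_I=\sum_{y\in\{1,\dots,r\}^I}c(y)\prod_{v\in I}e_{y_v}(x_v),\qquad|c(y)|\le\lambda^\ell .$$
Cut $I$ into $t=\lceil\ell/2\rceil$ consecutive pairs, the last possibly a single vertex. Call pair number $\lceil t/2\rceil$ central.

The central pair makes a uniform guess of all of $y$. Every other pair independently guesses the coordinates on itself and on the part of $I$ beyond it, away from the centre. A guess is an auxiliary variable on the edge inside the pair. A single vertex averages over its guess privately. The total number of guessed coordinates is
$$g\le\ell+t^2/2+t\le\ell^2/8+3\ell .$$

On each edge between pairs, place a uniformly random $\pm1$-valued function of the coordinates on the side away from the centre. Each end multiplies its factor by this function, evaluated at its own guess. This is the usual public-coin test of equality. In addition, every vertex $v$ contributes $e_{y_v}(x_v)$ according to its guess, and one central vertex contributes $c(y)$.

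Only consistent guesses survive the expectation, so the expected product is $r^{-g}\kappa_I$. Multiply by $r^g$ and rescale the factors to equal sup norms. This represents $\kappa_I$ as one pattern with $\beta\le\lambda r^{\ell/8+4}$.

A vertex lies in at most $s^2$ intervals of length at most $s$. Choose the largest $s$ with $4s^4\lambda r^{s/8+4}\le1/2$, so that
$$s=(8+o(1))\Lambda/\log r.$$
Lemma 1 realizes the truncation $P'=P_0Z'_V$ with $|\psi_v|\le1/2$.

Write each $Z'$ in (4) as an expectation, and apply Cauchy–Schwarz over the hidden variables. With $\mathbb E_0$ denoting the uniform average over $x$, this gives
$$\sum_x\frac{P(x)^2}{P'(x)}\le\sum_{T,T'\text{ large}}\mathbb E\,\mathbb E_0\Big[\kappa_T\kappa_{T'}\prod_v(1+\psi_v)^{1-1[v\in\overline T]-1[v\in\overline{T'}]}\Big].$$
If some $v\in T$ lies outside $\overline{T'}$, only $\kappa_T$ depends on $x_v$, and the term vanishes. So we may assume $T\subseteq\overline{T'}$ and $T'\subseteq\overline T$.

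The vertices outside $\overline T\cup\overline{T'}$ average to 1. Each remaining term is therefore at most $\lambda^{|T|+|T'|}2^{|\overline T\cap\overline{T'}|}$. Use $2\lambda^{|T|+|T'|}\le\lambda^{2|T|}+\lambda^{2|T'|}$, symmetry, and $|\overline T|\le3|T|$. For small $\lambda$,
$$1+4d(P,P')^2\le\sum_x\frac{P^2}{P'}\le\sum_{T\text{ large}}\lambda^{2|T|}4^{|\overline T|}\le\exp\big(n(8\lambda)^{2s}\big).$$
Finally,
$$n(8\lambda)^{2s}=n\exp\big(-(16+o(1))\Lambda^2/\log r\big),$$
which tends to zero when $\Lambda=\gamma\sqrt{\log n}$ and $\gamma>\gamma_*$. ∎

For the converse, number the vertices of a block of $2t$ consecutive variables by $1,\dots,2t$. Consider the distribution on this block whose density relative to the uniform one is
$$1+\theta\prod_{i=1}^t\big(q1[x_i=x_{2t+1-i}]-1\big),\qquad0<\theta<r^{-t}. \tag{6}$$
All its proper marginals are uniform.

**Lemma 7.** *Put $\delta=(4t)^tr^{-t(t-1)/2}$. The marginal on the block of any chain network is at distance at least $(\theta-\delta)/(2r^{2t})$ from (6).*

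*Proof.* Associate with a distribution the $r^t\times r^t$ matrix
$$\Gamma_{y,y'}=\mathbb E\prod_{i=1}^te_{y_i}(X_i)\,e_{y'_i}(X_{2t+1-i}).$$
For (6) this matrix is $\theta I$, by (5).

In a chain network, let $U_j$ be the hidden variable between $j$ and $j+1$, taken constant if there is none. Define $F_j:(\mathbb R^r)^{\otimes j}\to L^2(U_j)$ on basis vectors by
$$F_j(y)=\mathbb E\Big[\prod_{i\le j}e_{y_i}(X_i)\Bigm|U_j\Big],\qquad F_0=1.$$
Then $F_j=T_j(F_{j-1}\otimes I_r)$, where $T_j:L^2(U_{j-1})\otimes\mathbb R^r\to L^2(U_j)$ has kernel $\mathbb E[e_y(X_j)\mid U_{j-1},U_j]$. By (5), the squared Hilbert–Schmidt norm of $T_j$ is at most $r$, whatever the hidden state spaces.

Truncating the singular value decomposition gives $T_j=A_j+E_j$ with
$$\operatorname{rank}A_j\le r^j/(4t),\qquad\|E_j\|^2\le4t\,r^{1-j}.$$
Put $S_0=F_0$ and $S_j=E_j(S_{j-1}\otimes I_r)$. Then $\|S_t\|^2\le\delta$, and
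$$F_j-S_j=T_j\big((F_{j-1}-S_{j-1})\otimes I_r\big)+A_j(S_{j-1}\otimes I_r).$$
By induction, $F_j-S_j$ has rank at most $jr^j/(4t)$.

Treat the right half in the same way, obtaining $F'_t$ and $S'_t$. The halves are independent given $U_t$, so $\Gamma=F_t^*F'_t$. Hence $\Gamma$ is the sum of $S_t^*S'_t$, which has norm at most $\delta$, and a matrix of rank at most $r^t/2$. A unit vector in the kernel of the latter shows that $\|\Gamma-\theta I\|\ge\theta-\delta$.

If the two distributions are at distance $\tau$, each entry of $\Gamma-\theta I$ has modulus at most $2\tau r^t$. The norm is then at most $2\tau r^{2t}$, and the lemma follows. ∎

**Proof of Theorem 3(i) for $\gamma<\gamma_*$.** Take the least $t\ge1$ with $4t\,r^{-(t-1)/2}\le(\lambda/r)^2/2$, and put $\theta=(\lambda/r)^{2t}$. Then $t=(4+o(1))\Lambda/\log r$ and $\delta\le\theta/2$.

Place $m=\lfloor n/(2t+1)\rfloor$ independent copies of (6) on the chain, separated by single vertices. Make all other variables independent and uniform. The resulting $P$ has strength at most $\lambda$, since its only nonzero interactions are those of the blocks, and they are at most $\theta r^t\le\lambda^{2t}$.

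The blocks are also independent under the distribution $P'$ of any chain network. By Lemma 7, the two marginals of each block are at distance at least $\tau=(\lambda/r^2)^{2t}/4$. Their Hellinger affinity is thus at most $\sqrt{1-\tau^2}$. Affinities multiply over independent blocks, so
$$d(P,P')\ge1-e^{-m\tau^2/2},\qquad m\tau^2=n\exp\big(-(16+o(1))\Lambda^2/\log r\big)\to\infty .$$

It remains to remove the extra independencies of $P$. Almost all parameters of a discrete belief network are faithful to its dag [16]. So some chain network of influence at most $\lambda$ has exactly the independencies of the chain. Let $\kappa^*$ be its interactions, and let $P_z$ have interactions $(1-z)\kappa_C+z\kappa^*_C$.

For small $z>0$, $P_z$ is a positive distribution of strength at most $\lambda$. Its marginal on any $S$ has density $Z_S$, which factorizes over districts. It therefore has all the independencies of the chain [17]. Any other independence is a system of polynomial equations in $z$ that fails at $z=1$, so it holds for only finitely many $z$. Choose an arbitrarily small $z$ that avoids all these values. ∎

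**Proof of Theorem 3(ii).** Use (6) with $2t=n$ and $\theta=2\delta$. This distribution is nested Markov, with $Q_S$ its marginal on $S$. Its density differs from 1 by at most $2\delta r^t=r^{-n^2/8+O(n\log n)}$. By Lemma 7, no chain network generates it. ∎

## 4 Summary and Outlook

The CI-to-BN network is chosen from independencies alone. We have shown that, for positive tables and sufficiently weak confounding, it can nevertheless reproduce the whole distribution. This holds although the true network may contain common causes of many variables, confounded direct effects and differently oriented edges. With bounded degree, tables bounded below and boundedly many hidden states, the permitted influence does not shrink as the network grows.

For distributions assumed only to have strength $\lambda$, no constant $\lambda$ suffices for all $n$. Under the same bounds on degree and tables, the worst-case critical scale is $\exp(-\Theta(\sqrt{\log n}))$. On chains with uniform base and $q\ge3$ we have determined the constant in the exponent.

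Two questions remain open. The distributions used for the lower bound are not generated by networks on $G$. So we do not know whether the error in Theorem 2(ii) can be removed for networks on $G$ with unboundedly many hidden states. Also, our constructions start from the distribution or the true network, and we have not addressed efficient estimation of the tables from samples.
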